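# A Boyd–Doyle inequality for mean-square stable linear stochastic systems and its application to $L_\infty$-induced deconvolution filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The induced $L_\infty$ (mean-square peak-to-peak) norm of linear Itô systems with state- and input-dependent noise is studied. For every mean-square stable system with constant coefficients and $n$ states, we prove that this norm lies between the stochastic $H_\infty$ norm and $4n+1$ times that norm. The factor is independent of the time constants and the noise intensities, and it cannot be lowered below $2n+1$. For a plant with known matrices, one linear matrix inequality (LMI) problem without tuning parameters therefore determines, within a factor $8n+1$, the best peak-to-peak error of stable linear time-invariant filters of all orders, and supplies a corresponding filter. The existing LMI design can miss this optimum by an arbitrary factor when $n=2$. For stable systems with $N$ Markov modes the norm inequality holds with factor $4nN+1$, and the order $nN$ is necessary when $n\ge3$. Consequences for constant polytopic uncertainty and for model reduction are also given.

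**Keywords:** induced $L_\infty$ norm; stochastic $H_\infty$ norm; deconvolution filtering; multiplicative noise; Markov jump system

## 1. Introduction

A deconvolution filter recovers an unknown input of a system from its measured outputs. In equalization and fault reconstruction the inputs persist in time, so the natural measure of performance is the largest ratio of the peak error to the peak input.

Random variations of the plant parameters are usually modeled by multiplicative white noise or by Markov jumps. For inputs of finite energy, both models have a mature theory. The stochastic bounded real lemma of Hinrichsen and Pritchard [2] characterizes the $H_\infty$ norm exactly by an LMI, and many design methods rest on it [3,4].

For persistent inputs, the available designs descend from the invariant ellipsoid method of [5]. Berman and Shaked [6] adapted it to state-dependent noise, and Tabarraie [1] to input-dependent noise and deconvolution. These designs minimize an upper bound that involves a single decay rate. Bounds of this kind can be very conservative even without noise [7], and they do not reveal how far the resulting filter is from the best one.

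For deterministic systems, the peak and energy criteria are tied together by a classical inequality. A stable scalar transfer function of order $n$ has peak-to-peak gain at most $2n+1$ times its $H_\infty$ norm. Boyd and Doyle [8] proved this in discrete time, and the continuous-time version is due to Gohberg and Doyle; see also [9,10]. The proof bounds the integral of the modulus of the impulse response by twice the sum of the Hankel singular values.

Two stochastic results come closest to this inequality. Becker and Hartmann [11, Theorem 3] compare two systems with independent state-dependent noises. They bound the peak of the first absolute moment of the output difference by the trace norm of a Hankel operator. Benner, Damm and Rodriguez Cruz [12] use a different reachability Gramian, called type II, to bound $H_\infty$ errors. Neither result bounds the peak-to-peak gain by the $H_\infty$ norm, and the classical argument cannot do so. As Section 7.2 shows, the integral of the root-mean-square impulse response and the trace norm of [11] are both unbounded over second-order systems with $H_\infty$ norm at most one.

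In this paper we prove that the inequality nevertheless holds for all mean-square stable linear Itô systems with constant coefficients, with the factor $4n+1$. The proof replaces the impulse response by a trace inequality for the set of reachable second moments. Stochastic $H_\infty$ designs thereby acquire peak-to-peak guarantees that depend only on the order. We use this to obtain, for plants with known matrices, a filter that is near-optimal among all stable linear time-invariant filters. We also find the order of the best factor for Markov jump systems with at least three states, and derive a peak-to-peak error bound for model reduction.

**Notation.** The superscript $\top$ denotes transposition, $\operatorname{tr}$ the trace, and $\|\cdot\|$ the Euclidean or spectral norm. Inequalities between symmetric matrices are in the semidefinite order, and $*$ marks a block fixed by symmetry. We fix a probability space with a filtration $(\mathcal F_t)$ satisfying the usual conditions. All inputs are progressively measurable. For a random vector $\xi$ and a process $f$,
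$$|\xi|_E=(E\|\xi\|^2)^{1/2},\qquad \|f\|_\infty=\sup_{t\ge0}|f(t)|_E,\qquad \|f\|_2^2=\int_0^\infty|f(t)|_E^2\,dt .$$

## 2. Problem formulation

Let $\beta$ be a standard scalar $(\mathcal F_t)$-Wiener process. We study the Itô system $\mathcal G$ given by
$$dx=(Ax+B\omega)\,dt+(G_1x+G_2\omega)\,d\beta,\quad x(0)=0,\qquad z=Cx+D\omega, \tag{1}$$
with $x\in\mathbb R^n$ and constant matrices. The dimensions of $\omega$ and $z$ are arbitrary. Let $\Phi$ solve $d\Phi=A\Phi\,dt+G_1\Phi\,d\beta$ with $\Phi(0)=I$.

**Definition 1.** The system is exponentially stable in mean square (ESMS) if $E\|\Phi(t)\|^2$ decays exponentially. Its $H_\infty$ norm $\gamma_2$ and its induced $L_\infty$ norm $\gamma_\infty$ are
$$\gamma_p=\gamma_p(\mathcal G)=\sup\{\|z\|_p:\ \|\omega\|_p\le1\},\qquad p=2,\infty .$$

The drift of $x^\top Xx$ along (1) is the quadratic form
$$\mathcal L_X(x,\omega)=2x^\top X(Ax+B\omega)+(G_1x+G_2\omega)^\top X(G_1x+G_2\omega).$$

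**Proposition 1** [2]. An ESMS system has $\gamma_2<\infty$. For $\gamma>0$, the system is ESMS with $\gamma_2<\gamma$ if and only if some $X>0$ satisfies
$$\mathcal L_X(x,\omega)+\gamma^{-1}\|Cx+D\omega\|^2-\gamma\|\omega\|^2<0\quad\text{for all }(x,\omega)\ne0. \tag{2}$$

In the filtering problem we measure $y=C_2x+D_2\omega$ and estimate $z$. Throughout, a *filter* $F$ of order $k\ge0$ is a system
$$d\hat x=(A_f\hat x+B_fy)\,dt,\quad \hat x(0)=0,\qquad \hat z=C_f\hat x+D_fy, \tag{3}$$
with $\hat x\in\mathbb R^k$ and $A_f$ Hurwitz. If the plant is ESMS, the error system from $\omega$ to $z-\hat z$ is an ESMS system of the form (1) with $n+k$ states.

The plant matrices may be unknown constants in a polytope whose members are all ESMS. We write $\Gamma_p(F)$ for the supremum over the polytope of the norm $\gamma_p$ of the error system. A plant with known matrices corresponds to a polytope with one vertex. The aim is to approach
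$$\gamma_{\rm opt}=\inf\{\Gamma_\infty(F):\ F\text{ is a filter of any order}\}.$$

**Remark 1.** By Schur complements, the test of [1, Lemma 1] certifies $\gamma_\infty\le\gamma$ when there are $X>0$, $\lambda>0$ and $0<\mu<\gamma$ such that, for all $(x,\omega)\ne0$,
$$\mathcal L_X(x,\omega)+\lambda x^\top Xx<\mu\|\omega\|^2,\qquad \gamma^{-1}\|Cx+D\omega\|^2<\lambda x^\top Xx+(\gamma-\mu)\|\omega\|^2. \tag{4a,b}$$
The design in [1] minimizes $\gamma$ subject to (4a,b) for the error system.

## 3. Main results

Let (1) be ESMS, and put
$$Q(t)=E\{\Phi(t)^\top C^\top C\,\Phi(t)\},\qquad W=\int_0^\infty Q(t)\,dt .$$
The matrix $W$ is the observability Gramian; it solves $A^\top W+WA+G_1^\top WG_1+C^\top C=0$. Define
$$\mathcal M=\big\{E\{x(T)x(T)^\top\}:\ T\ge0,\ \|\omega\|_2\le1\big\},\qquad \varphi(t)=\sup_{M\in\mathcal M}\operatorname{tr}MQ(t). \tag{5}$$

Suppose the input is switched off at time $T$, and let $M=E\{x(T)x(T)^\top\}$. The subsequent transition matrices are independent of $\mathcal F_T$ and distributed as $\Phi$, so
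$$|Cx(T+t)|_E^2=\operatorname{tr}MQ(t),\qquad t\ge0. \tag{6}$$
Taking the second moment of the same trajectory at time $T+u$ gives the following shift property:
$$\begin{gathered}\text{for all }M\in\mathcal M\text{ and }u\ge0\text{ there is }M_u\in\mathcal M\text{ such that}\\ \operatorname{tr}M_uQ(t)=\operatorname{tr}MQ(u+t)\quad\text{for all }t\ge0.\end{gathered} \tag{7}$$

**Definition 2.** A matrix $P>0$ is a *reachability bound* if $M\le P$ for all $M\in\mathcal M$. The associated *generalized Hankel singular values* $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $PW$.

Such bounds can be found by an LMI. If $X>0$ and
$$\mathcal L_X(x,\omega)\le\|\omega\|^2\quad\text{for all }(x,\omega), \tag{8}$$
then Itô's formula gives $\operatorname{tr}XM\le1$ on $\mathcal M$, so $P=X^{-1}$ is a reachability bound. For $G_2=0$ these are the type II Gramians of [12]. By Proposition 1, (8) is feasible. In particular, $\mathcal M$ is bounded.

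**Lemma 1.** Every ESMS system (1) satisfies
$$\gamma_\infty\le\|D\|+\int_0^\infty\sqrt{\varphi(t)/t}\;dt .$$

**Proof.** See Appendix A.

The next lemma is the central step. It involves no probability.

**Lemma 2.** Let $Q(t)\ge0$ be a continuous, exponentially decaying $d\times d$ matrix function on $[0,\infty)$ with integral $W$. Let $P>0$, and let $\mathcal M$ be any nonempty set of matrices $0\le M\le P$ with property (7). Then $\varphi(t)=\sup_{M\in\mathcal M}\operatorname{tr}MQ(t)$ satisfies
$$\int_0^\infty\sqrt{\varphi(t)/t}\;dt\le4\operatorname{tr}\,(P^{1/2}WP^{1/2})^{1/2}.$$

**Proof.** See Appendix B.

Together, the two lemmas prove the following theorem.

**Theorem 1.** For every ESMS system (1) and every reachability bound,
$$\gamma_\infty\le\|D\|+4\sum_{i=1}^n\sigma_i. \tag{9}$$

A suitable choice of the reachability bound gives the equivalence of the two norms.

**Theorem 2.** (*Stochastic Boyd–Doyle inequality*)

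(a) Every ESMS system (1) with $n$ states satisfies
$$\|D\|\le\gamma_2\le\gamma_\infty\le(4n+1)\,\gamma_2. \tag{10}$$

(b) For no $n$ can the factor $4n+1$ be replaced by a number smaller than $2n+1$.

**Proof.** See Appendix C. Part (b) uses the familiar deterministic all-pass example.

**Remark 2.** Inputs applied between $t$ and $2t$ time units ago contribute at most $\sqrt{t\varphi(t)}\,\|\omega\|_\infty$ to the output. A stiff system spans arbitrarily many such octaves, and $Q$ obeys a linear equation with $n(n+1)/2$ modes. Lemma 2 charges each octave to the growth of $\operatorname{tr}(\int_0^tQ)^{1/2}$. This is why the final factor is linear in $n$ and free of time constants.

**Remark 3.** The noise enters Theorem 1 and the last inequality of (10) only through (6) and the boundedness of $\mathcal M$. Both results therefore hold unchanged with several Wiener processes.

## 4. Near-optimal stochastic $L_\infty$-induced deconvolution filter

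Applying Theorem 2 to the error system at each point of the polytope gives the following result.

**Corollary 1.** (*Robust filtering*) For a polytope of ESMS plants with constant parameters, every filter $F$ of order $k$ satisfies
$$\Gamma_2(F)\le\Gamma_\infty(F)\le\big(4(n+k)+1\big)\,\Gamma_2(F).$$
Hence a filter that minimizes $\Gamma_2$ among filters of order $k$ minimizes $\Gamma_\infty$ in that class up to the factor $4(n+k)+1$.

When the plant is known, the restriction on the order of competing filters can be removed. Consider the following LMI in $R>0$, $V>0$, $S$, $Z$, $C_f$, $D_f$ and $\gamma$:
$$\begin{bmatrix}
RA+A^\top R&*&*&*&*\\
VA+ZC_2+S&-S-S^\top&*&*&*\\
B^\top R&B^\top V+D_2^\top Z^\top&-\gamma I&*&*\\
(R+V)G_1&0&(R+V)G_2&-R-V&*\\
C-D_fC_2-C_f&C_f&D-D_fD_2&0&-\gamma I
\end{bmatrix}<0. \tag{11}$$
This is a stochastic $H_\infty$ filtering condition of the standard kind [3]. What is new is its meaning for the peak-to-peak problem.

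**Theorem 3.** Let the plant be ESMS.

(a) If one set of variables satisfies (11) at all vertices of the polytope, then the filter of order $n$ with matrices $A_f=-V^{-1}S$, $B_f=-V^{-1}Z$, $C_f$, $D_f$ has $\Gamma_\infty(F)\le(8n+1)\gamma$.

(b) If the plant matrices are known, then (11) is feasible for every $\gamma>\gamma_{\rm opt}$. Consequently, the infimum $\gamma^\circ$ of the feasible values of $\gamma$ satisfies
$$\gamma^\circ\le\gamma_{\rm opt}\le(8n+1)\,\gamma^\circ,$$
and any solution with $\gamma\le\gamma^\circ+\varepsilon$ gives a filter with $\Gamma_\infty(F)\le(8n+1)(\gamma_{\rm opt}+\varepsilon)$.

**Proof.** See Appendix D.

**Remark 4.** No search over a decay rate is needed. On a particular plant, (4a,b) may still certify a smaller level than $(8n+1)\gamma^\circ$, and one can keep the better of the two designs. Section 7.1 shows that (4a,b) alone has no guarantee like part (b).

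**Remark 5.** Sensor fault reconstruction, as considered in [1, Section 6], is a special case. Let $y$ collect the healthy sensors, and let the others read $y_2=C_{22}x+D_{22}\omega+F_2f$ with $F_2$ invertible. Put $z=F_2^{-1}(C_{22}x+D_{22}\omega)$ and $\hat f=F_2^{-1}y_2-\hat z$. Then $\hat f-f=z-\hat z$. For a known plant, these estimators achieve arbitrarily small peak-to-peak error if and only if $\gamma^\circ=0$.

## 5. Systems with Markov jump parameters

Now let all matrices in (1) depend on a right-continuous, adapted, homogeneous Markov chain $\theta(t)\in\{1,\dots,N\}$ with a fixed initial law. Given $\mathcal F_t$, the future of $\theta$ is the chain started at $\theta(t)$, independent of the future increments of $\beta$. The state $x$ is continuous. The norms are as in Definition 1, and ESMS now means exponential decay from every initial mode.

**Theorem 4.**

(a) Every ESMS system with $n$ states and $N$ modes satisfies $\gamma_\infty\le(4nN+1)\gamma_2$.

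(b) For $n\ge3$ and every $N$, this factor cannot be replaced by a number smaller than $nN/2$. This holds even for scalar input and output and $G_1=0$, $G_2=0$, $D=0$.

**Proof.** See Appendix E.

Thus the worst ratio has exact order $nN$ when $n\ge3$. Multiplicative noise of any intensity compatible with stability increases the deterministic factor $2n+1$ less than twofold. Markov switching can make the ratio arbitrarily large with three states.

## 6. Application to model reduction

Since (9) contains no explicit dimension factor, it converts $H_\infty$ error bounds into peak-to-peak error bounds whose constants involve only the reduced order.

**Theorem 5.** Let $\mathcal G$ be an ESMS system (1) with generalized Hankel singular values $\sigma_i$. Let $\hat{\mathcal G}$ be an ESMS system of the form (1), of order $k\le n$, with the same $D$ and the same Wiener process. Then
$$\gamma_\infty(\mathcal G-\hat{\mathcal G})\le4\sqrt2\,\Big(2k\,\gamma_2(\mathcal G-\hat{\mathcal G})+\sum_{i>k}\sigma_i\Big).$$

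**Proof.** See Appendix F.

**Corollary 2.** (*Type II balanced truncation*) Let (1) be ESMS with $G_2=0$. Let $\Sigma=\operatorname{diag}(s_1,\dots,s_n)>0$ have nonincreasing entries with $s_k>s_{k+1}$. Suppose that $X=\Sigma^{-1}$ satisfies (8) and that $A^\top\Sigma+\Sigma A+G_1^\top\Sigma G_1+C^\top C\le0$. Then the truncation $\hat{\mathcal G}$ to the first $k$ states satisfies
$$\gamma_\infty(\mathcal G-\hat{\mathcal G})\le4\sqrt2\,(4k+1)\sum_{i>k}s_i .$$

**Proof.** By [12, Theorems II.2 and II.4], $\hat{\mathcal G}$ is ESMS and $\gamma_2(\mathcal G-\hat{\mathcal G})\le2\sum_{i>k}s_i$. Apply Theorem 5 with $P=\Sigma$. Since $W\le\Sigma$, we have $\sigma_i\le s_i$. ∎

## 7. Illustrative examples

The first example compares the two filter designs. The second shows why the deterministic proof does not extend.

### 7.1. Unknown input estimation

Let $0<\delta<1/2$ and $a=\delta^4/2$. A scalar input is observed through a slow echo and an input-dependent noise:
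$$dx_1=a(\omega-x_1)\,dt,\qquad dx_2=-x_2\,dt+\omega\,d\beta,\qquad y=\omega+\delta(x_1+x_2),\qquad z=\omega .$$

1. (*Design by Theorem 3*) If $\|\omega\|_\infty\le1$, then $\|x_1\|_\infty\le1$ and $\|x_2\|_\infty\le1/\sqrt2$. The filter $\hat z=y$ therefore gives $\gamma_{\rm opt}<2\delta$. Hence (11) is feasible with $\gamma=2\delta$, and the resulting filter has $\Gamma_\infty(F)\le34\delta$.

2. (*Design by (4a,b)*) Suppose that the error system of a filter of any order satisfies (4a,b). Its drift matrix has the eigenvalue $-a$. Evaluating (4a) at a corresponding eigenvector, with $\omega=0$, gives $\lambda<2a$. Let $g$ be the unit vector of the coordinate $x_2$. Then (4a) at $(0,1)$ gives $g^\top Xg<\mu$, and (4b) at $(g,0)$ gives
$$\delta^2D_f^2<\gamma\lambda\mu<2a\gamma^2=\delta^4\gamma^2 .$$
By (10), $\Gamma_\infty(F)\ge|1-D_f|>1-\delta\gamma$.

   On the other hand, a filter with $\hat z=0$ satisfies (4a,b) for every $\gamma>1$. To see this, take $0<\mu<\gamma-1/\gamma$, take $\lambda$ small, and let $X$ be a small multiple of a Lyapunov matrix. Minimizing $\gamma$ thus returns a filter with $\gamma\le2$, whose true error gain exceeds $1-2\delta$.

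As $\delta\to0$, the ratio between the true error gains of the two designs tends to infinity. For a known plant, the slack-variable condition of [1, Lemma 2] implies (4a,b), so it has the same limitation.

### 7.2. Failure of the impulse response bound

We reverse the time scales of [12, Example I.3]. For $\rho\ge1$, let
$$dx_1=\rho(\omega-x_1)\,dt,\qquad dx_2=-\tfrac12x_2\,dt+x_1\,d\beta,\qquad z=x_2 .$$
Here $x_1$ is the convolution of $\omega$ with a probability density, and $|z(t)|_E^2=\int_0^te^{-(t-s)}|x_1(s)|_E^2\,ds$. Hence $\gamma_2\le1$ and $\gamma_\infty\le1$. However,
$$\int_0^\infty|C\Phi(t)B|_E\,dt=\int_0^\infty\rho\left(\frac{e^{-t}-e^{-2\rho t}}{2\rho-1}\right)^{1/2}dt\sim\sqrt{2\rho}\qquad(\rho\to\infty).$$

The observability Gramian is $W=\operatorname{diag}(1/(2\rho),1)$. The reachability Gramian underlying [11] solves $AP+PA^\top+G_1PG_1^\top+BB^\top=0$ and equals $(\rho/2)I$. It gives the singular values $\sqrt{\rho/2}$ and $1/2$, whose sum is unbounded. In contrast, $X=\operatorname{diag}(1/\rho,1)$ satisfies (8) and gives $\sigma_1=1$ and $\sigma_2=1/\sqrt2$ for every $\rho$.

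## 8. Conclusions

The induced $L_\infty$ and $H_\infty$ norms of an ESMS linear Itô system with constant coefficients agree up to the factor $4n+1$. For known plants, this makes $H_\infty$ filtering a peak-to-peak design with a guaranteed approximation ratio among stable linear time-invariant filters. For Markov jump systems with $n\ge3$, the best factor has order $nN$. We have not determined the exact factor in Theorem 2, which lies between $2n+1$ and $4n+1$.

## Appendix A. Proof of Lemma 1

We use an averaging device familiar from inequalities of Hardy–Copson type. Fix $T>0$ and an input with $\|\omega\|_\infty\le1$. For $0<t<T$, define
$$\omega_t(s)=\frac{\omega(s)}{T-s}\quad(0\le s<T-t),\qquad \omega_t(s)=0\quad(s\ge T-t).$$
Then $\|\omega_t\|_2^2\le\int_t^Tv^{-2}dv\le1/t$. By (5) and (6), the corresponding state $x_t$ satisfies $|Cx_t(T)|_E\le\sqrt{\varphi(t)/t}$.

The map $t\mapsto\omega_t$ is continuous in the norm $\|\cdot\|_2$, and its norm is integrable on $(0,T)$. It is therefore Bochner integrable. For $s<T$ we have $\int_0^T\omega_t(s)\,dt=\omega(s)$. Since $x(T)$ is a bounded linear function of the input on $[0,T)$, it follows that $x(T)=\int_0^Tx_t(T)\,dt$. Hence
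$$|z(T)|_E\le\|D\|+\int_0^T\sqrt{\varphi(t)/t}\;dt .\qquad∎$$

## Appendix B. Proof of Lemma 2

Replace $M$ by $P^{-1/2}MP^{-1/2}$ and $Q$ by $P^{1/2}QP^{1/2}$. This leaves $\varphi$ unchanged, so we may assume $P=I$. By (7), $\varphi$ is nonincreasing. Since $\varphi\le\operatorname{tr}Q$, the integral $J=\int_0^\infty\sqrt{\varphi(t)/t}\,dt$ is finite.

For $\varepsilon>0$, put
$$Y(t)=\varepsilon I+\int_0^tQ(s)\,ds,\qquad m(t)=\operatorname{tr}\big(Y(t)^{-1/2}Q(t)\big)=2\frac{d}{dt}\operatorname{tr}Y(t)^{1/2}.$$
The same potential appears in the analysis of adaptive gradient methods [13]. Integrating gives
$$\int_0^\infty m(t)\,dt=2\operatorname{tr}(W+\varepsilon I)^{1/2}-2d\sqrt\varepsilon\le2\operatorname{tr}W^{1/2}. \tag{B.1}$$

Fix $t>0$ and $M\in\mathcal M$, and take $M_t$ from (7). Then
$$\operatorname{tr}M_tY(t)=\varepsilon\operatorname{tr}M_t+\int_0^t\operatorname{tr}MQ(t+s)\,ds\le b,\qquad b:=\varepsilon d+t\varphi(t).$$
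A positive semidefinite matrix is at most its trace times the identity. Applied to $Y(t)^{1/2}M_tY(t)^{1/2}$, this gives $M_t\le bY(t)^{-1}$. Since also $0\le M_t\le I$,
$$M_t^2\le M_t\le bY(t)^{-1}.$$
The matrix square root is operator monotone, so $M_t\le\sqrt b\;Y(t)^{-1/2}$. Therefore
$$\operatorname{tr}MQ(2t)=\operatorname{tr}M_tQ(t)\le\sqrt b\;m(t).$$
Taking the supremum over $M$ yields
$$\varphi(2t)\le m(t)\sqrt{\varepsilon d+t\varphi(t)} . \tag{B.2}$$

Let $\mathcal T=\{t>0:\varphi(2t)>0\}$. On this set $\varphi(t)>0$. Divide (B.2) by the square root, integrate using (B.1), and let $\varepsilon\downarrow0$. Monotone convergence gives
$$\int_{\mathcal T}\frac{\varphi(2t)}{\sqrt{t\varphi(t)}}\,dt\le2\operatorname{tr}W^{1/2}.$$
By a change of variable and the Cauchy–Schwarz inequality,
$$\frac{J^2}{2}=\left(\int_{\mathcal T}\sqrt{\frac{\varphi(2t)}{t}}\,dt\right)^2\le\int_{\mathcal T}\frac{\varphi(2t)}{\sqrt{t\varphi(t)}}\,dt\;\int_{\mathcal T}\sqrt{\frac{\varphi(t)}{t}}\,dt\le2J\operatorname{tr}W^{1/2}.$$
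Since $J$ is finite, $J\le4\operatorname{tr}W^{1/2}$. ∎

## Appendix C. Proof of Theorem 2

(a) *The feedthrough.* Let $u$ be a unit vector and $\omega=\varepsilon^{-1/2}u\,1_{[0,\varepsilon]}$. Since $\mathcal M$ is bounded, $\int_0^\varepsilon|Cx|_E^2\,dt=O(\varepsilon)$. Thus $\gamma_2\ge\|Du\|-O(\sqrt\varepsilon)$, which proves $\|D\|\le\gamma_2$.

*The upper bound.* Let $M\in\mathcal M$ be reached at time $T$, and switch the input off at that time. By (6),
$$\operatorname{tr}MW=\int_T^\infty|z|_E^2\,dt\le\gamma_2^2 .$$
Fix $g>\gamma_2$. Since $\mathcal M$ is bounded, there is $\eta>0$ such that $\operatorname{tr}M(W+\eta I)\le g^2$ for all $M\in\mathcal M$. Hence
$$P=g^2(W+\eta I)^{-1} \tag{C.1}$$
is a reachability bound, and its singular values satisfy $\sigma_i\le g$. Theorem 1 gives $\gamma_\infty\le\|D\|+4ng$. Now let $g\downarrow\gamma_2$.

*The lower bound.* We start a finite-energy input at a random time. We may assume $\gamma_2>0$; fix $0<g<\gamma_2$. Condition (2) does not involve the filtration, so $\gamma_2$ has the same value for the filtration generated by $\beta$. By density, there are $T>0$ and a step process $\omega^0$, adapted to $\beta$ and supported in $[0,T]$, such that $\|\omega^0\|_2\le1$ and its output satisfies $\int_0^T|z^0|_E^2\,dt>g^2$.

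Choose a function $\tau$ of $\beta(1)$ that is uniformly distributed on $[1,1+T]$. It is a stopping time, so $\beta^\tau=\beta(\tau+\cdot)-\beta(\tau)$ is a Wiener process independent of $\tau$. Let $\omega$ vanish before $\tau$, and put $\omega(\tau+s)=\sqrt T\,\omega^0(s;\beta^\tau)$. This input is admissible, and its output satisfies $z(\tau+s)=\sqrt T\,z^0(s;\beta^\tau)$. Conditioning on $\tau$ gives
$$|\omega(t)|_E^2=\int_1^{1+T}|\omega^0(t-s)|_E^2\,ds\le1,\qquad |z(1+T)|_E^2=\int_0^T|z^0(s)|_E^2\,ds>g^2 .$$
Thus $\gamma_\infty>g$, and so $\gamma_\infty\ge\gamma_2$.

(b) Take $G_1=0$, $G_2=0$ and the all-pass transfer function
$$H(s)=\prod_{j=1}^n\frac{a_j-s}{a_j+s},\qquad a_j=K^j,\quad K>1. \tag{C.2}$$
It has $\gamma_2=1$ and $|D|=1$. The regular part of its impulse response is
$$h(t)=\sum_{j=1}^nc_ja_je^{-a_jt},\qquad c_j=2\prod_{i\ne j}\frac{a_i+a_j}{a_i-a_j}.$$
As $K\to\infty$, we have $|c_j|\to2$. The mass of the probability density $a_je^{-a_jt}$ on $(K^{-j-1/2},K^{-j+1/2})$ tends to one, and these intervals are disjoint. Hence $\int_0^\infty|h|\,dt\to2n$. Deterministic inputs with values $\pm1$ give $\gamma_\infty\ge1+\int_0^\infty|h|\,dt$. ∎

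## Appendix D. Proof of Theorem 3

(a) The LMI is affine in the plant matrices, so it holds throughout the polytope. Its second diagonal block gives $VA_f+A_f^\top V<0$, so $A_f$ is Hurwitz.

Put $e=x-\hat x$. Both $x$ and $e$ have diffusion coefficient $G_1x+G_2\omega$. The drift of $e$, multiplied by $V$, is
$$(VA+ZC_2+S)x-Se+(VB+ZD_2)\omega,$$
and the estimation error is
$$z-\hat z=(C-D_fC_2-C_f)x+C_fe+(D-D_fD_2)\omega .$$
Take the Schur complement of the last two diagonal blocks of (11). The result is exactly (2) for the error system with the quadratic form $x^\top Rx+e^\top Ve$. Thus $\Gamma_2(F)\le\gamma$, and Corollary 1 applies with $k=n$.

(b) We use the usual fact that order $n$ suffices in $H_\infty$ design (cf. [2,14]), and include its proof. Let $\gamma>\gamma_{\rm opt}$. By Theorem 2, some filter has $\Gamma_2(F)<\gamma$. After adding idle stable states, we may assume that its order is at least $n$. Proposition 1 gives a solution
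$$X=\begin{bmatrix}X_1&X_2\\X_2^\top&X_3\end{bmatrix}>0$$
of (2) for the error system with state $(x,\hat x)$. The inequality is strict, so a small perturbation makes $X_2$ have full row rank. Define
$$V=X_2X_3^{-1}X_2^\top>0,\quad R=X_1-V>0,\quad L=-X_3^{-1}X_2^\top,\quad K=-V^{-1}X_2 .$$
For $\eta\in\mathbb R^n$ and $e=x-\eta$,
$$X\begin{bmatrix}x\\L\eta\end{bmatrix}=\begin{bmatrix}Rx+Ve\\-K^\top Ve\end{bmatrix}.$$
The diffusion term of (2) involves only $X_1=R+V$. Hence (2), evaluated at $\hat x=L\eta$, is the same inequality for the filter $(KA_fL,\,KB_f,\,C_fL,\,D_f)$ with state $\eta$ and the form $x^\top Rx+e^\top Ve$. By the computation in (a), LMI (11) is feasible. This proves $\gamma^\circ\le\gamma_{\rm opt}$, and the remaining statements follow from (a). ∎

## Appendix E. Proof of Theorem 4

(a) Replace $M$ and $Q(t)$ by block diagonal matrices of size $nN$, whose $i$th blocks are
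$$E\{x(T)x(T)^\top1_{\{\theta(T)=i\}}\}\quad\text{and}\quad E\{\Phi(t)^\top C_{\theta(t)}^\top C_{\theta(t)}\Phi(t)\mid\theta(0)=i\}.$$
The Markov property gives (6), and hence (7). An ESMS system has a strict mode-dependent quadratic Lyapunov function [4], so $\mathcal M$ is bounded and $\gamma_2$ is finite. Appendix A, Lemma 2 with $d=nN$, and the choice (C.1) now give
$$\gamma_\infty\le\max_i\|D_i\|+4nN\gamma_2 .$$
The maximum runs over the modes $i$ that have positive probability at some time $t_0$. For such a mode, apply the short pulse of Appendix C at time $t_0$, on the event $\{\theta(t_0)=i\}$. The probability of leaving mode $i$ during the pulse tends to zero, so $\|D_i\|\le\gamma_2$.

(b) Let $\nu=2\lfloor(n-1)/2\rfloor$, so that $\nu\ge n/2$. We use $\nu+1$ states and add an idle stable state if $n$ is even. At first we allow the state to be reset at the jumps of $\theta$.

*Construction.* Fix $0<\varepsilon<1$ and take the function (C.2) of order $\nu$. Since $\nu$ is even, $H(0)=H(\infty)=1$, so $\int_0^\infty h\,dt=0$. Choose $K$ and $\ell$ so that
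$$m_0:=\tfrac12\int_0^\ell|h|\,dt>\nu-\varepsilon .$$
A balanced realization of this all-pass function has $h(t)=ce^{A_0t}b$, with $A_0$ Hurwitz, $A_0+A_0^\top=-c^\top c$ and $b=-c^\top$.

The chain starts in mode $1$ and moves from $i$ to $i+1$ at rate $\pi_i$, where $\pi_i=1$ for $i<N$ and $\pi_N=0$. Write $x=(u,\xi)\in\mathbb R\times\mathbb R^\nu$. With positive parameters $\kappa_i,r_i$ to be chosen, the equations in mode $i$ are
$$\dot u=\tfrac12(\pi_i-\kappa_i)u,\qquad \dot\xi=\big(r_iA_0+\tfrac12\pi_iI\big)\xi+\sqrt{r_i/2}\;b\,(\sqrt{\kappa_i}\,u+\omega).$$
Put $v_i=\sqrt{r_i/2}\;c\,\xi$ and $p_i=\sqrt{\kappa_i}\,u+v_i$. On leaving mode $i$, the state is reset to $J_ix=(p_i,0)$. The output is $z=p_N1_{\{\theta=N\}}$.

*Stability and the $H_\infty$ norm.* The unforced equations for the second moments in the $N$ modes are block triangular. Their diagonal blocks are the Lyapunov operators of matrices whose eigenvalues are $-\kappa_i/2$ and those of $r_iA_0$. The system is therefore ESMS, for any reset matrices. Between jumps,
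$$\frac{d}{dt}\|x\|^2=\pi_i\|x\|^2+\omega^2-p_i^2-(\omega+v_i)^2 .$$
Jumps add $\pi_i(p_i^2-\|x\|^2)$ to the expected rate of change. Hence $\frac{d}{dt}E\|x\|^2\le E\omega^2-Ez^2$, and $\gamma_2\le1$.

*The peak.* Let $f_i(t)=|p_i(t)1_{\{\theta(t)=i\}}|_E$. For a given input, this function is continuous and does not depend on the parameters of later modes. We construct, by induction on $i$, parameters $\kappa_i,r_i$, a time $T_i$, and an input on $[0,T_i)$ such that
$$|\omega(t)|_E\le1,\qquad \omega(t)=0\ \text{ when }\theta(t)>i,\qquad f_i(T_i)>i(\nu-\varepsilon). \tag{E.1}$$

For $i=1$, put $T_0=0$, $\kappa_1=1$, $\chi=0$ and $\zeta=1$. For $i\ge2$, the function $U(t)=\kappa_iE\{u(t)^21_{\{\theta(t)=i\}}\}$ satisfies
$$\dot U=\kappa_i(f_{i-1}^2-U),\qquad U(0)=0 .$$
Thus $U(T_{i-1})\to f_{i-1}(T_{i-1})^2$ as $\kappa_i\to\infty$. Fix $\kappa_i$ so large that
$$\chi=\sqrt{\kappa_i}\,u(T_{i-1})1_{\{\theta(T_{i-1})=i\}}$$
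has $|\chi|_E>(i-1)(\nu-\varepsilon)$, and put $\zeta=\chi/|\chi|_E$.

In both cases, set $T_i=T_{i-1}+\ell/r_i$ and extend the input by
$$\omega(t)=\zeta\,1_{\{\theta(t)=i\}}\operatorname{sign}h\big(r_i(T_i-t)\big),\qquad T_{i-1}\le t<T_i .$$
In mode $i$, the coordinate $u$ depends neither on $r_i$ nor on this extension. Consider a path with $\theta(T_{i-1})=i$, and let $\tau_i$ be its entry time into mode $i$. For all large $r_i$, the path is still in mode $i$ at time $T_i$, and
$$v_i(T_i)=\frac12\int_0^{r_i(T_i-\tau_i)}e^{\pi_is/(2r_i)}\,h(s)\,\big(\sqrt{\kappa_i}\,u+\omega\big)(T_i-s/r_i)\,ds .$$
If $i=1$, then $u=0$ in this mode. If $i\ge2$, then $\tau_i<T_{i-1}$ almost surely, and $\omega=0$ on $[\tau_i,T_{i-1})$. In either case, dominated convergence gives, as $r_i\to\infty$,
$$v_i(T_i)\to\tfrac12\chi\int_0^\infty h\,ds+m_0\zeta=m_0\zeta .$$
Thus $p_i(T_i)\to\chi+m_0\zeta$ almost surely on $\{\theta(T_{i-1})=i\}$. By Fatou's lemma,
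$$\liminf_{r_i\to\infty}f_i(T_i)\ge|\chi|_E+m_0>i(\nu-\varepsilon).$$
A large $r_i$ therefore gives (E.1). Taking $i=N$, we obtain $|z(T_N)|_E>N(\nu-\varepsilon)$.

*Removing the resets.* Replace each $J_i$ by $J_i+\eta I$, which is invertible for $\eta>0$. There are fewer than $N$ jumps, so the input–output operator is a polynomial in $\eta$ of degree less than $N$. By stability it is bounded in $\|\cdot\|_2$ for every $\eta>0$. Interpolation shows that its coefficients are bounded operators, so $\gamma_2$ is continuous in $\eta$. For the fixed input constructed above, $|z(T_N)|_E$ is continuous in $\eta$ for the same reason.

For small $\eta>0$ we thus have $\gamma_2<1+\varepsilon$ and $\gamma_\infty>N(\nu-\varepsilon)$. In mode $i$, substitute $x=(J_{i-1}+\eta I)\cdots(J_1+\eta I)x'$. The new state $x'$ is continuous, and the input–output map is unchanged. Letting $\varepsilon\downarrow0$ shows that the best factor is at least $N\nu\ge nN/2$. ∎

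## Appendix F. Proof of Theorem 5

The difference system has state $(x,\hat x)\in\mathbb R^{n+k}$ and no feedthrough. The upper left block of its observability Gramian $\tilde W$ is $W$. Let $P$ be the reachability bound of $\mathcal G$ that defines the $\sigma_i$, and fix $g>\gamma_2(\mathcal G-\hat{\mathcal G})$. With $\eta$ chosen as in (C.1), put
$$X_1=g^{-2}(\tilde W+\eta I),\qquad X_2=\operatorname{diag}(P^{-1},0).$$
Every matrix $M$ in the set $\mathcal M$ of the difference system satisfies $M^{1/2}X_jM^{1/2}\le I$ for $j=1,2$. For $j=1$ this is (C.1). For $j=2$ it holds because the upper left block of $M$ is at most $P$. By averaging, $\tilde P=2(X_1+X_2)^{-1}$ is a reachability bound. Denote its singular values by $\tilde\sigma_i$.

Since $\tilde W\le2g^2\tilde P^{-1}$, every $\tilde\sigma_i$ is at most $\sqrt2\,g$. For each $j$ there is a subspace of $\mathbb R^n$ of dimension $n-j+1$ on which $x^\top Wx\le\sigma_j^2x^\top P^{-1}x$. The corresponding vectors $\xi=(x,0)$ satisfy $\xi^\top\tilde W\xi\le2\sigma_j^2\xi^\top\tilde P^{-1}\xi$. The Courant–Fischer theorem gives $\tilde\sigma_{k+j}\le\sqrt2\,\sigma_j$. Therefore
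$$\sum_{i=1}^{n+k}\tilde\sigma_i\le\sqrt2\,\Big(2kg+\sum_{j>k}\sigma_j\Big).$$
Apply Theorem 1 and let $g\downarrow\gamma_2(\mathcal G-\hat{\mathcal G})$. ∎
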